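# A Short Hardness Proof for Feasible Radial Reconfiguration of Multi-Source Distribution Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution network operates radially when the lines in use form a forest. Vendrell Gallart, Bent and Kia showed, by a reduction from Partition, that meeting all demands radially within the line capacities is NP-complete. We give a simpler proof. On a bipartite network with unit capacities, let two nodes supply or demand one unit and let every other node supply or demand two. The feasible radial configurations are then the Hamiltonian paths between the two special nodes. The reduction adds no node or edge, and it upgrades weak NP-completeness to strong NP-completeness. We also show that the feasibility guarantee stated for their polynomial-time algorithm FORWARD cannot hold under capacity constraints unless P = NP.

## 1. Introduction

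Power, water and gas networks are built with redundant lines but are often operated without loops. The operator must therefore select a forest that carries all supplies to the consumers and overloads no line. This feasibility question comes before any attempt to minimize losses.

The subject of this paper is the hardness theorem that Vendrell Gallart, Bent and Kia list as their first contribution [1, Theorem 2]: finding a feasible radial configuration is weakly NP-complete. Their proof establishes NP-completeness for data written in binary. It builds a two-source network, encodes a Partition instance in the supplies, demands and capacities, and adds an auxiliary sink that ties the sources together so that no other demand can be split.

Our proof needs neither an auxiliary construction nor an encoding of numbers. A node that must move two units over lines of capacity one cannot be a leaf. If all nodes but two are of this kind, the forest must be a path.

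The contributions are as follows:

- We prove the hardness theorem by labeling the nodes of a given graph with ±1 and ±2 (Theorem 2).
- We deduce that the pseudo-polynomial algorithms anticipated in [1, Section 4] do not exist unless P = NP (Corollary 3). The word "weakly" thus describes the reduction in [1], rather than the problem.
- We examine the two feasibility guarantees stated for FORWARD. Without capacities, its greedy step has a short analysis (Proposition 4). With capacities, the guarantee [1, Theorem 11] would imply P = NP.

*Related work:* Papadimitriou [2] proved that the capacitated tree problem is NP-complete. Loss minimization over spanning trees is strongly NP-hard, by a reduction from 3-Partition [3]. It remains so on grids [4], and it is hard to approximate with many sources [5]. In view of these results, strong hardness is to be expected, and our contribution is the short route to it. Hamiltonian paths appear in the hardness proof for DC line switching in [6], where phase-angle constraints force a long path.

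Both ingredients of our argument have precedents. Forcing a node to use two edges, by making its demand exceed their individual capacities, is what [1] does at its one auxiliary sink. Recognizing a Hamiltonian path from the degrees of a spanning tree is the textbook argument for degree-constrained spanning trees [7, ND1]. To our knowledge, they have not previously been combined for this problem.

## 2. Problem Setting

We use the model of [1]. The network is a connected undirected graph $\mathcal G_D=(\mathcal V_D,\mathcal E_D)$ with $N$ nodes. Each node $v$ is either a source, with supply $p_v>0$, or a sink, with demand $-p_v>0$. The network is balanced: $\sum_v p_v=0$. Each edge has a capacity $\bar x_{i,j}$ and a cost coefficient $C_{i,j}$. All data are rational.

**Definition 1** *(Radial configuration):* A radial configuration is a set $\mathcal S$ of oriented edges of $\mathcal G_D$ such that $(\mathcal V_D,\mathcal S)$ has no undirected cycle and every root, meaning a node with no incoming edge, is a source. The set of radial configurations is denoted by $\mathcal F$. □

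As in [1], a sink may be fed through several edges. The reconfiguration problem is

$$\min\ \sum_{(i\to j)\in\mathcal S}C_{i,j}\,x_{i,j}^2\quad\text{subject to}\tag{1a}$$

$$\mathcal S\in\mathcal F,\tag{1b}$$

$$0\le x_{i,j}\le\bar x_{i,j}\quad\text{for all }(i\to j)\in\mathcal S,\tag{1c}$$

$$\sum_{(v\to j)\in\mathcal S}x_{v,j}-\sum_{(i\to v)\in\mathcal S}x_{i,v}=p_v\quad\text{for all }v\in\mathcal V_D.\tag{1d}$$

We call $\mathcal S$ *feasible* if (1b)–(1d) hold for some flow $x$. The costs do not affect feasibility and may all be taken to be 1.

## 3. Notations

- For a node set $U$, its *value* is $p(U)=\sum_{v\in U}p_v$.
- For an edge $\{i,j\}$ of a forest, $U_{i,j}$ is the node set of the component that contains $i$ once this edge is deleted.
- Degrees ignore orientation, and a *leaf* is a node of degree one.

The *Bipartite Hamiltonian Path* problem takes a connected bipartite graph $G$ and distinct nodes $s,t$, and asks whether some path from $s$ to $t$ visits every node exactly once. It is a classical NP-complete problem ([7, GT39], [8], [9]). Appendix A recalls the few lines that derive this from Karp's original list.

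## 4. Hardness Analysis

**Theorem 2** *(Complexity of radial feasibility):* Deciding whether problem (1) has a feasible radial configuration is NP-complete. This holds even when every capacity is 1 and every supply and demand is 1 or 2.

**Proof.** For membership in NP, take $\mathcal S$ as the certificate. If $\mathcal S$ is a forest, summing (1d) over $U_{i,j}$ forces

$$x_{i,j}=p(U_{i,j}).\tag{2}$$

Hence the only candidate flow can be computed, and (1b)–(1d) checked, in polynomial time.

For hardness, let $(G,s,t)$ be an instance of Bipartite Hamiltonian Path. Use $G$ itself as the network:

1. Make one side of the bipartition sources and the other side sinks.
2. Set $|p_s|=|p_t|=1$, and set $|p_v|=2$ at every other node.
3. Give every edge capacity 1.

Suppose $G$ has a Hamiltonian $s$–$t$ path. Send one unit along each of its edges, from the source end to the sink end. Every node $v$ lies on exactly $|p_v|$ of these edges, so (1b)–(1d) hold.

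Conversely, suppose $\mathcal S$ satisfies (1b)–(1d). Each edge carries at most one unit, so every node $v$ has degree at least $|p_v|$ in $\mathcal S$. The forest therefore has no isolated node and no leaf other than $s$ and $t$. A tree with an edge has at least two leaves, and it has exactly two only if it is a path. Hence the forest is a single $s$–$t$ path through all the nodes.

Finally, the model requires balanced input. If $p(\mathcal V_D)\ne0$, then (1d) has no solution, so there is no Hamiltonian $s$–$t$ path. In that case output a fixed infeasible instance: one edge of capacity 1 between a supply of 2 and a demand of 2. □

All numbers in the reduction are bounded, so the problem is strongly NP-complete. The Hamiltonian $s$–$t$ path problem is NP-complete even on finite induced subgraphs of the square lattice [9], which are bipartite, so the same proof covers these grid networks. Our instances have many sources, whereas those of [1] have two. The theorem in [1] places no restriction on this number.

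Finding a configuration remains hard when one is promised to exist, as in [1, Assumption 1].

**Corollary 3** *(Hardness of construction):* Unless P = NP, no polynomial-time or pseudo-polynomial-time algorithm returns a feasible radial configuration on every feasible instance.

**Proof.** On the restricted instances of Theorem 2, either kind of time bound is polynomial in $N$. Run the algorithm for that many steps, and accept if and only if it has returned a configuration that passes the check in the proof above. This decides an NP-complete problem in polynomial time. □

## 5. Feasibility Analysis of Greedy Constructions

The hardness proof is complete. We now turn to the two guarantees that [1] states for FORWARD.

### 5.1 Without Capacity Constraints

FORWARD grows a forest by joining a tree that has surplus supply to a tree that has none. This step succeeds however the edge is chosen.

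**Proposition 4** *(Greedy merging):* Start from the forest on $\mathcal V_D$ with no edges. While some tree has nonzero value, add any edge of $\mathcal G_D$ that joins a tree of positive value to a tree of nonpositive value. Such an edge always exists, and the process ends within $N-1$ steps. The final forest has an orientation and a nonnegative flow satisfying (1b) and (1d).

**Proof.** The values of the trees sum to zero. If one is nonzero, the trees of positive value cover a nonempty proper subset of the nodes, and by connectivity some edge leaves this subset. Each step merges two trees, so no cycle appears and there are at most $N-1$ steps.

At the end every tree has value zero, so $p(U_{i,j})=-p(U_{j,i})$ on each edge. Orient each edge so that the flow (2) is nonnegative. Let $T$ be the node set of the tree containing $i$. As $j$ ranges over the neighbors of $i$ in this tree, the sets $U_{j,i}$ partition $T\setminus\{i\}$. The net outflow at $i$ is thus $-p(T\setminus\{i\})=p_i$, which is (1d). In particular, every sink has an incoming edge, so every root is a source. □

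Formula (2) is the standard expression for a flow on a tree; see, for example, [5, Section 2]. Proposition 4 is the counterpart of [1, Theorem 9] and needs no graph decomposition. Its procedure also differs from the printed loop of FORWARD in two ways. It stops when all trees are balanced, as in the proof of [1, Lemma 8], rather than when all nodes are covered. It also fixes orientations only at the end.

### 5.2 With Capacity Constraints

Theorem 11 of [1], restated in [10], asserts that FORWARD with its Rewire routine returns a feasible configuration whenever one exists. FORWARD runs in polynomial time [1, Section 8]. By Corollary 3, that assertion is false unless P = NP, and we do not claim it.

The gap lies in the proof of [1, Lemma 10], which infers from the balance of supply and demand that a repairing edge swap exists. Balance does not ensure that any swap respects the capacities. The second instance below is balanced, yet no sequence of swaps makes it feasible.

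## 6. Demonstration Example

Take the following network with unit capacities, sources $a,c,e$ and sinks $b,d,f$.

```
a --- b --- c
|     |     |
d --- e --- f
```

For $(s,t)=(a,d)$, the labeling of Theorem 2 admits the feasible configuration

$$a\to b\leftarrow c\to f\leftarrow e\to d.$$

For $(s,t)=(e,b)$, total supply and total demand are again both 5. Each corner must now use both of its edges, which closes the outer cycle, so no radial configuration is feasible. Radiality is the only obstruction: one unit from source to sink on each outer edge, together with one unit on $b\to e$, meets all demands within the capacities.

## 7. Conclusions

Unit capacities turn supplies and demands into lower bounds on degrees, and these bounds can force a forest to be a Hamiltonian path. This observation proves the hardness theorem of [1] and strengthens it to strong NP-completeness. Unless P = NP, a polynomial-time feasibility guarantee must therefore restrict the instances or relax the constraints, and restricting to small numbers or grid networks is not enough.

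## References

[1] J. Vendrell Gallart, R. Bent, and S. Kia. FORWARD: A feasible radial reconfiguration algorithm for multi-source distribution networks. arXiv:2510.08785, 2025.

[2] C. H. Papadimitriou. The complexity of the capacitated tree problem. *Networks*, 8(3):217–230, 1978.

[3] A. Khodabakhsh, G. Yang, S. Basu, E. Nikolova, M. C. Caramanis, T. Lianeas, and E. Pountourakis. A submodular approach for electricity distribution network reconfiguration. arXiv:1711.03517, 2017.

[4] T. Ito, N. Kakimura, N. Kamiyama, Y. Kobayashi, and Y. Okamoto. Loss minimization for electrical flows over spanning trees on grids. arXiv:2412.14583, 2024.

[5] C. Wallisch, A. Benigni, C. Hartmann, and L. Kellerhals. Approximability of electrical distribution network reconfiguration for general graphs. arXiv:2607.07600, 2026.

[6] K. Lehmann, A. Grastien, and P. Van Hentenryck. The complexity of DC-switching problems. arXiv:1411.4369, 2014.

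[7] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.

[8] M. S. Krishnamoorthy. An NP-hard problem in bipartite graphs. *SIGACT News*, 7(1):26, 1975.

[9] A. Itai, C. H. Papadimitriou, and J. L. Szwarcfiter. Hamilton paths in grid graphs. *SIAM Journal on Computing*, 11(4):676–686, 1982.

[10] J. Vendrell Gallart, R. Bent, and S. Kia. The price of feasibility: Greedy approximation bounds for string supermodular optimization over oracle-conditioned greedoids. arXiv:2609.07787, 2026.

[11] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

## Appendix A. Hamiltonian Paths in Bipartite Graphs

This is the standard node-splitting argument. Deciding whether a digraph has a directed Hamiltonian cycle is NP-complete [11], and we may assume that the digraph is loopless and weakly connected. Replace each node $v$ by a path $v_1v_2v_3v_4$, and each arc $u\to v$ by the edge $u_4v_1$. The resulting graph $G$ is connected, and the parity of the index gives a bipartition.

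The nodes $v_2$ and $v_3$ have degree two, so a Hamiltonian cycle of $G$ traverses each four-node path whole. All other edges join an index 4 to an index 1, so it traverses all these paths in the same direction. Hamiltonian cycles of $G$ therefore correspond to those of the digraph. Fix any node $r$ of the digraph. Every Hamiltonian cycle of $G$ uses the edge $r_2r_3$, so one exists exactly when $G$ has a Hamiltonian path from $s=r_2$ to $t=r_3$. □
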